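\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\MI}{{\mathbb I}}
\newcommand{\Exp}{\operatorname{Exp}}
\renewcommand{\Re}{\mathbb R}

\title{Recovery from Tumbling Without Switching: Linear Growth of the Controller Order on $\SO$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much memory an attitude controller needs in order to dispense with switching. The topological obstruction on $\SO$ can be bypassed by one decision at the initial time, but a later disturbance may tumble the body. We consider continuous dynamic controllers that have no finite escape and read the angular velocity and a continuous quaternion. They must recover from every temporary disturbance that turns the body through a total angle of at most $L$. Among controllers that are symmetric under half turns about the principal axes, the least number of states is exactly $3\lfloor L/2\pi\rfloor$. Without symmetry, it lies between $2\lfloor L/2\pi\rfloor$ and $3\lfloor L/2\pi\rfloor$. The lower bounds allow arbitrary time dependence, initialization, and state manifolds. The upper bound is attained by an explicit smooth tracking controller with exponential convergence. On a general closed manifold, with the position read on the universal cover, a fixed order suffices for all $L$ if and only if that cover is contractible.
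\end{abstract}

\section{Introduction}

The attitudes of a rigid body form the special orthogonal group $\SO$, which is not contractible. As a result, no continuous state feedback makes an attitude globally asymptotically stable~\cite{BhaBer}, and a similar restriction applies to time-varying feedback~\cite{BerPer}.

The standard remedy is switching. Hybrid controllers achieve robust global stability with a discrete logic variable~\cite{MaySan,MayTee,Lee15}. Lee, Chang, and Eun~\cite{LCE} proposed an alternative in which the only discontinuous decision is taken at the initial time. The reference is shifted toward the initial attitude and is then returned smoothly to its true value. Every initial attitude is covered, and the torque is continuous in time. Auxiliary reference attitudes also appear in reference governors~\cite{Nic}.

A hybrid controller can switch again whenever necessary, but the initial decision is available only once. If a collision or a stuck thruster later tumbles the body, a controller that does not switch must rely on internal states that it has updated continuously during the event. For rotations in a plane this is easy, as it suffices to record the accumulated angle and unwind it. Whether memory can replace switching in three dimensions, and how much of it is needed, is the question addressed here.

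The closest result is due to Belabbas and Ko~\cite{BelKo}. Using the homology of loop spaces, they show that finite-dimensional dynamic feedback on a non-contractible manifold cannot stabilize a point from \emph{every} state of the plant and the controller. This does not settle the question, since an initialized controller has to succeed only at the states it can reach. Their theorem also applies to the circle, for example, where unwinding works. Other related results concern the singularities of robot arms~\cite{Got} and the topology of the set where a feedback must be discontinuous~\cite{Bar}. To our knowledge, no earlier result relates the order of an attitude controller to the disturbances from which it can recover.

The objective of this paper is to establish that relation. Suppose that a temporary disturbance turns the body through a total angle of at most $L$, and let $m=\lfloor L/2\pi\rfloor$ be the number of full turns. We consider locally Lipschitz controllers without finite escape, and we give them a continuous quaternion at no cost. We show that recovery requires at least $2m$ states, so no finite order is enough for all disturbances. If the controller shares the symmetry of the rigid body under half turns about its principal axes, it requires $3m$ states. Conversely, a smooth symmetric controller with $3m$ states recovers at any prescribed exponential rate. It replaces the single shifted reference of~\cite{LCE} by a chain of references that stretches with the disturbance. Thus a symmetric controller needs exactly three states per full turn. For controllers with a Euclidean state and no symmetry, the same count is exact when $L<6\pi$. For larger $L$, a gap of at most a factor $3/2$ remains.

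The topological tools are classical. The test motions are the cycles of Bott and Samelson~\cite{BotSam}, the chain is the broken geodesic of Morse theory~\cite{Mil}, and the symmetric bound uses a cobordism argument in the manner of Conner and Floyd~\cite{ConFlo}. The contribution lies in converting them into matching bounds on the order of a feedback controller.

The problem is formulated in Section~\ref{sec:PF}. Lower bounds are derived in Section~\ref{sec:LB}, and the controllers are constructed in Section~\ref{sec:ATC}, where the main result is stated as Theorem~\ref{thm:main}. Section~\ref{sec:M} treats other configuration manifolds and is followed by examples.

\section{Problem Formulation}\label{sec:PF}

\subsection{Mathematical Preliminaries}

The Euclidean norm is $\|\cdot\|$, the standard basis of $\Re^3$ is $e_1,e_2,e_3$, and the hat map is defined by $\hat v w=v\times w$. The upper right Dini derivative is $D^+$. We use singular homology and cohomology~\cite{Hat}, with rational coefficients unless stated otherwise.

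The sphere $\Sph^3$ is the group of unit quaternions $q=q_0+q_v$, where vectors are identified with pure quaternions. It double covers $\SO$, and
\[
\Exp(a)=\cos\frac{\|a\|}{2}+\frac{a}{\|a\|}\sin\frac{\|a\|}{2}
\]
projects to $\exp(\hat a)$. The map $\Exp$ is a diffeomorphism from $\{\|a\|<2\pi\}$ onto $\Sph^3\setminus\{-1\}$, and $\Exp(a)=-1$ when $\|a\|=2\pi$. Its derivative is
\begin{gather*}
\frac{d}{dt}\Exp(a)=\frac12\Exp(a)\,(J(a)\dot a),\\
J(a)=I-\frac{1-\cos\|a\|}{\|a\|^2}\hat a+\frac{\|a\|-\sin\|a\|}{\|a\|^3}\hat a^2 .
\end{gather*}
The matrix $J(a)$ is smooth in $a$ and invertible for $\|a\|<2\pi$. It satisfies
\begin{equation}\label{eq:J}
J(0)=I,\qquad J(a)a=a,\qquad a^TJ(a)=a^T .
\end{equation}

\subsection{Attitude Dynamics and Control Objective}

A rigid body with attitude $R\in\SO$ and angular velocity $\Omega\in\Re^3$ obeys
\[
\dot R=R\hat\Omega,\qquad \MI\dot\Omega=(\MI\Omega)\times\Omega+\tau+\Delta(t),
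\]
where $\tau$ is the control torque and $\Delta$ is a disturbance. The body axes are principal axes, so the inertia matrix $\MI$ is diagonal. For a smooth reference with $\dot R_d=R_d\hat\Omega_d$, define the tracking errors
\[
Q=R_d^TR,\qquad \omega=\Omega-Q^T\Omega_d .
\]
Let $\theta\in[0,\pi]$ be the rotation angle of $Q$, and let $q(t)\in\Sph^3$ be a continuous lift of $Q(t)$. Then
\begin{equation}\label{eq:plant}
\dot q=\tfrac12 q\,\omega,\qquad \dot\omega=u+d,
\end{equation}
where $d=\MI^{-1}\Delta$ and
\[
u=\MI^{-1}\big((\MI\Omega)\times\Omega+\tau\big)+\omega\times Q^T\Omega_d-Q^T\dot\Omega_d .
\]
Choosing $u$ is equivalent to choosing $\tau$.

A \emph{controller of order $k$} has a state $z$ in a smooth $k$-dimensional manifold $Z$ without boundary, and it has the form
\begin{equation}\label{eq:ctrl}
\dot z=g(t,q,\omega,z),\qquad u=h(t,q,\omega,z).
\end{equation}
This includes controllers that read only $Q$ instead of $q$.

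\begin{assumption}\label{as:wp}
The maps $g$ and $h$ are defined everywhere and continuous. They are locally Lipschitz in $(q,\omega,z)$, locally uniformly in $t$. Along any prescribed motion with continuous $\omega(t)$, the state $z$ does not escape in finite time.
\end{assumption}

This is assumed throughout. It excludes switching, as well as barrier laws that would answer a finite motion with an infinite torque. No bound on the gains is imposed. The initial state $z(0)$, and even $g$ and $h$, may depend on the initial condition in any way. Our lower bounds use only the \emph{zero initial error} $(q,\omega)=(1,0)$, for which we write $z(0)=z_0$.

\begin{definition}\label{def:rec}
An \emph{upset} is a piecewise continuous disturbance $d$ together with a \emph{release time} $T\ge0$, such that $d(t)=0$ for $t>T$ and the closed-loop solution exists on $[0,T]$. Its \emph{size} is the total rotation
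\[
\ell=\int_0^T\|\omega(t)\|\,dt .
\]
The controller \emph{recovers} from the upset if there are a time $t_1>T$ and a neighborhood of $(q(T),\omega(T),z(T))$ with the following property. Every undisturbed solution that starts in the neighborhood at time $T$ exists for all later times and has $\theta(t)<\pi$ for $t\ge t_1$.
\end{definition}

Recovery is a weak requirement. By continuous dependence on initial conditions, it holds whenever the solution converges to a uniformly stable equilibrium with $Q=I$, for either sign of $q$. The controllers constructed below converge exponentially.

Let $S_l=\exp(\pi\hat e_l)$, $l=1,2,3$, be the half turns about the principal axes. They act on $q$ by rotating $q_v$, which is an automorphism of $\Sph^3$. Since they commute with $\MI$, the maps $(R,\Omega,\tau)\mapsto(S_lRS_l,S_l\Omega,S_l\tau)$ are symmetries of every rigid body.

\begin{definition}
A controller is \emph{symmetric} if there are smooth involutions $P_1,P_2,P_3$ of $Z$, with $P_1P_2=P_3$ and $P_l(z_0)=z_0$, such that
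\begin{align*}
g(t,S_lq,S_l\omega,P_l(z))&=DP_l(z)\,g(t,q,\omega,z),\\
h(t,S_lq,S_l\omega,P_l(z))&=S_l\,h(t,q,\omega,z).
\end{align*}
\end{definition}

For $R_d=I$, the usual geometric proportional-integral-derivative laws with diagonal gains are symmetric, and so are the controllers of~\cite{LCE} for zero initial error.

Let $k(L)$ be the least order of a controller that, from zero initial error, recovers from every upset of size at most $L$. Let $k_E(L)$ be the least order when $Z=\Re^k$, and let $k_S(L)$ be the least order among symmetric controllers. We wish to find these numbers.

\section{Lower Bounds on the Controller Order}\label{sec:LB}

Both lower bounds use the same upsets, in which the body is turned about $m\ge1$ successive axes. Let $\mathsf B$ be the closed unit ball of $\Re^3$. Fix $T_0>0$ and set $T=mT_0$. For $x=(x_1,\dots,x_m)\in\mathsf B^m$, prescribe
\begin{equation}\label{eq:test}
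\omega_x(t)=\frac{2\pi}{T_0}\Big(1-\cos\frac{2\pi t}{T_0}\Big)x_i
\end{equation}
on the $i$-th interval $[(i-1)T_0,iT_0]$. Let $q_x$ and $z_x$ be the resulting quaternion and controller state, starting from $1$ and $z_0$. By uniqueness of solutions, the closed loop performs this motion under the disturbance
\[
d_x(t)=\dot\omega_x(t)-h(t,q_x(t),\omega_x(t),z_x(t)),\quad 0\le t\le T .
\]
This is an upset of size at most $2\pi m$. We keep the subscript $x$ for the solution after release. At the release time $\omega_x(T)=0$, and
\[
q_x(T)=\Exp(2\pi x_1)\cdots\Exp(2\pi x_m).
\]
The map $\zeta(x)=z_x(T)$ is continuous. On the subset $X=(\Sph^2)^m$ of full turns, $q_x(T)=(-1)^m$. Hence, for $x\in X$, the motion after release depends on $x$ only through $\zeta(x)$.

\begin{lemma}\label{lem:T1}
If the controller recovers from $d_x$ for every $x\in\mathsf B^m$, then there is $T_1>T$ such that
\begin{equation}\label{eq:T1}
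\theta_x(T_1)<\pi\quad\text{for all }x\in\mathsf B^m ,
\end{equation}
and the solutions on $[0,T_1]$ depend continuously on $x$.
\end{lemma}

\begin{proof}
The release states form a compact set. Cover it by finitely many of the neighborhoods in Definition~\ref{def:rec}, and take the largest $t_1$. Continuity follows from Assumption~\ref{as:wp}.
\end{proof}

\subsection{General Controllers}

The first bound rests on a higher-dimensional form of unwinding. Up to homotopy, the family of recovery motions must retrace the family of forced motions, so the controller state has to carry the topology of that family.

\begin{theorem}\label{thm:gen}
If a controller of order $k$ recovers from $d_x$ for every $x\in\mathsf B^m$, then $k\ge2m$. If also $Z=\Re^k$, then $k\ge\min\{3m,2m+2\}$.
\end{theorem}

\begin{proof}
Let $\mathcal P(p,p')$ be the space of paths in $\Sph^3$ from $p$ to $p'$. It is simply connected, and its second homotopy group is $\pi_3(\Sph^3)=\mathbb Z$. By the Hurewicz theorem there is a class $\alpha\in H^2(\mathcal P(p,p'))$ whose value on a two-sphere of paths is the degree of the swept map $\Sph^2\times[0,1]\to\Sph^3$, with each end collapsed to a point. This degree is additive under concatenation.

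Take $T_1$ from Lemma~\ref{lem:T1}. The pure quaternion $e_1$ represents a half turn, so $q_x(T_1)\ne e_1$. Fix a contraction of $\Sph^3\setminus\{e_1\}$ to the point $1$. Following $q_x$ on $[0,T_1]$ and then this contraction defines a continuous map
\[
\Gamma:\mathsf B^m\to\mathcal P(1,1).
\]
Since $\mathsf B^m$ is contractible, $\Gamma^*\alpha=0$.

Let $U\subset Z$ be the set of $z$ for which the undisturbed solution from $((-1)^m,0,z)$ at time $T$ exists up to $T_1$ and has $q(T_1)\ne e_1$. This set is open, and it contains $\zeta(X')$, where
\[
X'=\{x\in\mathsf B^m\mid q_x(T)=(-1)^m\}\supset X .
\]
Following that solution and then the contraction defines a continuous map $\psi:U\to\mathcal P((-1)^m,1)$. Put $\beta=\psi^*\alpha\in H^2(U)$.

For $x\in X$, the loop $\Gamma(x)$ is the forced path followed by $\psi(\zeta(x))$. Let $\xi_i\in H_2(X)$ be the class of the $i$-th factor. When only $x_i$ varies, the forced path varies only on the $i$-th interval, where it sweeps out the meridians from $(-1)^{i-1}$ to $(-1)^i$. This sweep has degree $\pm1$. As $\Gamma^*\alpha=0$, additivity gives
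\begin{equation}\label{eq:beta}
\langle\zeta^*\beta,\xi_i\rangle=\pm1,\qquad i=1,\dots,m .
\end{equation}
In the cohomology ring of $(\Sph^2)^m$ this yields $\langle(\zeta^*\beta)^m,[X]\rangle=\pm m!$. Thus $H^{2m}(U)\ne0$, and $k\ge2m$.

Now let $Z=\Re^k$. An open subset of $\Re^k$ with $k\le2$ has $H^2=0$, which settles $m=1$. Suppose that $m\ge2$ and $k\le2m+1$. By appending constant states we may assume $k=2m+1$.

Fix all entries of $x\in X$ except two adjacent ones. The sphere $(x_i,x_{i+1})=(v,-v)$, $v\in\Sph^2$, represents $\xi_i-\xi_{i+1}$. It contracts within $X'$ through $(\mu v,-\mu v)$, $0\le\mu\le1$. Hence all the $\xi_i$ are homologous in $X'$. Choose a compact smooth domain $K$ with $\zeta(X')\subset K\subset U$. Every $\eta\in H^2(K)$ takes a common value $c(\eta)$ on the classes $\zeta_*\xi_i$. The function $c$ is linear, and
\begin{equation}\label{eq:c}
\langle(\zeta^*\eta)^m,[X]\rangle=m!\,c(\eta)^m .
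\end{equation}

Regard $K$ as a subset of $\Sph^{2m+1}$. Let $C_j$ be the components of its complement, and let $K_j=\Sph^{2m+1}\setminus C_j\supset K$. Since $2m-2>0$, Alexander duality gives
\[
H^2(K)\cong\bigoplus_jH_{2m-2}(C_j)\cong\bigoplus_jH^2(K_j),
\]
where the summands map to $H^2(K)$ by restriction. It also gives $H^{2m}(K_j)\cong\tilde H_0(C_j)=0$. By \eqref{eq:c}, the function $c$ vanishes on each summand, and therefore on $H^2(K)$. This contradicts \eqref{eq:beta}.
\end{proof}

High gains reduce the rotation that a given torque produces. With bounded actuators, however, the theorem yields a class of disturbances that depends only on the order of the controller.

\begin{corollary}\label{cor:sat}
Let $R_d=I$, and suppose that a controller of order $k$ always satisfies $\|\tau\|\le\bar\tau$. For any $\delta>\bar\tau$, it fails to recover from some upset with $\|\Delta(t)\|\le\delta$ and duration
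\[
T=\Big(\Big\lfloor\frac k2\Big\rfloor+1\Big)\,\pi\sqrt{\frac{20\lambda_{\max}(\MI)}{\delta-\bar\tau}} .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:test}, $\|\omega_x\|\le4\pi/T_0$ and $\|\dot\omega_x\|\le4\pi^2/T_0^2$ on $[0,T]$. The torque $\Delta=\MI\dot\omega_x-(\MI\omega_x)\times\omega_x-\tau$ thus has norm at most $\bar\tau+20\pi^2\lambda_{\max}(\MI)/T_0^2$. Choose $T_0$ so that this equals $\delta$, and apply Theorem~\ref{thm:gen} with $m=\lfloor k/2\rfloor+1$.
\end{proof}

\subsection{Symmetric Controllers}

The sharp bound requires a lemma of Borsuk--Ulam type. Recall that a component $F$ of the fixed set of a smooth involution is a closed submanifold. It has an invariant tubular neighborhood, identified with its normal bundle, on whose fibers the involution acts as $-1$~\cite[Ch.~VI]{Bre}.

\begin{lemma}\label{lem:BU}
Let $X$ be a closed smooth manifold of dimension $n\ge2$, with a smooth involution $S$ that has finitely many fixed points. Let $P$ be a smooth involution of $Z$, and let $F$ be a component of its fixed set, of codimension $r<n$. Let $\zeta:X\to Z$ and $\phi:X\to\Re$ be continuous, with $\zeta\circ S=P\circ\zeta$ and $\phi\circ S=\phi$.

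Suppose that a fixed point $x^*$ satisfies $\zeta(x^*)\in F$ and $\phi(x^*)<c$, and that $\phi>c$ at every other fixed point. Then there is $x\in X$ with $\zeta(x)\in F$ and $\phi(x)=c$.
\end{lemma}

\begin{proof}
Suppose not. Let $E$ be an invariant tubular neighborhood of $F$, with projection $\pi_E:E\to F$. The compact invariant set $A=\zeta^{-1}(F)\cap\{\phi\le c\}$ then lies in the open invariant set $\zeta^{-1}(E)\cap\{\phi<c\}$. Inside the latter set, choose a compact invariant smooth domain $W_0$ with $A$ in its interior. A regular superlevel set of an invariant bump function will do. Then $\zeta(\partial W_0)$ misses $F$, and $x^*$ is the only fixed point in $W_0$.

Remove a small invariant open ball about $x^*$. The involution is free on what remains and antipodal on the new boundary sphere. The quotient is a compact $n$-manifold $W$ with
\[
\partial W=(\partial W_0/S)\sqcup\mathbb{RP}^{n-1}.
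\]
Let $\Lambda$ be the real line bundle of this double cover. The map $\pi_E\circ\zeta$ is invariant, so it descends to $W_0/S$ and pulls $E$ back to a vector bundle $\bar E$ of rank $r$. Since $\zeta(Sx)=-\zeta(x)$ within a fiber of $E$, the map $\zeta$ defines a section of $\bar E\otimes\Lambda$ over $W$. Consider the product of Stiefel--Whitney classes
\[
w=w_r(\bar E\otimes\Lambda)\,w_1(\Lambda)^{n-1-r}\in H^{n-1}(W;\mathbb Z_2).
\]
It vanishes on $\partial W_0/S$, because the section has no zero there. On $\mathbb{RP}^{n-1}$ the bundle $\bar E$ is trivial, because it extends over the quotient of the ball, which is a cone. There $w=w_1(\Lambda)^{n-1}\ne0$. Hence $\langle w,[\partial W]\rangle=1$. This is impossible, as $[\partial W]$ is zero in $H_{n-1}(W;\mathbb Z_2)$.
\end{proof}

\begin{theorem}\label{thm:sym}
If a symmetric controller of order $k$ recovers from $d_x$ for every $x\in\mathsf B^m$, then $k\ge3m$.
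\end{theorem}

\begin{proof}
Take $T_1$ from Lemma~\ref{lem:T1}, and fix $l\in\{1,2,3\}$. Let $F$ be the component of the fixed set of $P_l$ that contains $z_0$, and let $r_l$ be its codimension. We first show that $r_l\ge2m$.

Let $S_l$ act on each entry of $x$. By symmetry and uniqueness, the solution for $S_lx$ is the image of the solution for $x$ under $(S_l,S_l,P_l)$. Thus $\zeta\circ S_l=P_l\circ\zeta$, and the continuous function
\[
\phi(x)=\int_T^{T_1}e_l^T\omega_x(t)\,dt
\]
is invariant.

Call $x\in\mathsf B^m$ \emph{planar} if every $x_i$ is a multiple of $e_l$. The corresponding solution is fixed by the symmetry. Therefore $z_x(t)$ stays in $F$, and $\omega_x(t)$ is a multiple of $e_l$ for all $t$. It follows that $Q_x(T_1)=\exp(\Theta(x)\hat e_l)$, where
\[
\Theta(x)=2\pi\sum_{i=1}^me_l^Tx_i+\phi(x).
\]
The planar $x$ form a connected set, on which $\Theta$ avoids $\pi+2\pi\mathbb Z$ by \eqref{eq:T1}. So there is $c_0\in\pi+2\pi\mathbb Z$ with $c_0-2\pi<\Theta(x)<c_0$ for all planar $x$. Put $c=c_0-2\pi m$.

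The fixed points of $S_l$ in $X=(\Sph^2)^m$ are $(\pm e_l,\dots,\pm e_l)$. At $x^*=(e_l,\dots,e_l)$ we have $\phi(x^*)<c$. At the others $\sum_ie_l^Tx_i\le m-2$, so
\[
\phi(x)>c_0-2\pi-2\pi(m-2)>c .
\]
If $r_l<2m$, Lemma~\ref{lem:BU} gives $x\in X$ with $\zeta(x)\in F$ and $\phi(x)=c$. Its release state $((-1)^m,0,\zeta(x))$ is fixed by the symmetry, so the motion after release is a rotation about $e_l$. Then $Q_x(T_1)=\exp(c\hat e_l)$ is a half turn, contrary to \eqref{eq:T1}. Thus $r_l\ge2m$.

Finally, $r_l$ is the multiplicity of the eigenvalue $-1$ of $DP_l(z_0)$. These three linear involutions commute, and their product is the identity. They have a common eigenbasis, in which each vector has eigenvalue $-1$ for either none or two of them. Therefore $2k\ge r_1+r_2+r_3\ge6m$.
\end{proof}

\section{Attitude Tracking Controls}\label{sec:ATC}

We now attain the bound of Theorem~\ref{thm:sym}. Afterwards, we show that the restriction disappears when the controller state is infinite-dimensional.

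\subsection{Finite-Order Tracking Strategy}

Let $m\ge0$ and $N=m+1$. The controller state is $z=(a_1,\dots,a_m)\in\Re^{3m}$. It describes the shifted references $R_d\exp(\hat a_1)\cdots\exp(\hat a_j)$, $1\le j\le m$, which form a chain from the desired attitude toward the body. The last link $a_N$ is computed from the measurement by
\begin{equation}\label{eq:chain}
q=\Exp(a_1)\cdots\Exp(a_N).
\end{equation}
The map $(a_1,\dots,a_N)\mapsto(q,z)$ is a diffeomorphism from $\{\|a_j\|<2\pi\text{ for all }j\}$ onto an open set $\mathcal O\subset\Sph^3\times\Re^{3m}$.

Choose gains $\lambda>0$ and $\kappa\ge2\lambda$. On $\mathcal O$, define $B_N=I$, $B_j=\exp(\hat a_{j+1})\cdots\exp(\hat a_N)$, and
\[
b=\sum_{j=1}^NB_j^Ta_j,\quad s=\omega+\lambda b,\quad \rho=N\max_{1\le j\le N}\|a_j\| .
\]
The triangle inequality gives
\begin{equation}\label{eq:rho}
\theta\le\rho,\qquad\|b\|\le\rho .
\end{equation}
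For $1\le j\le N$, let
\[
f_j=-\lambda a_j+\frac1NJ(a_j)^{-1}B_js .
\]
The proposed controller is
\begin{align}
\dot a_j&=f_j,\qquad j=1,\dots,m,\label{eq:adot}\\
u&=-\lambda\sum_{j=1}^N\frac{\partial b}{\partial a_j}f_j-\kappa(1+\|s\|^2)s .\label{eq:u}
\end{align}
The first term of $f_j$ shortens the link. The second shares the velocity error $s$ equally among the links. The cubic damping in \eqref{eq:u} bounds the stretching after release, whatever the release velocity.

To define the controller everywhere, choose $0<\bar\rho<2\pi N$ and a smooth function $\chi$ that equals $1$ on $[0,\bar\rho/N]$ and $0$ near $2\pi$. Multiply the right sides of \eqref{eq:adot} and \eqref{eq:u} by $\prod_{j=1}^N\chi(\|a_j\|)$, and extend them by zero outside $\mathcal O$. The result is smooth and time-invariant in the error variables. It satisfies Assumption~\ref{as:wp}, since $\dot z=0$ outside a bounded set of $z$. It commutes with a simultaneous rotation of $q_v$, $\omega$, and all $a_j$, so it is symmetric with $z_0=0$.

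\begin{lemma}\label{lem:rho}
As long as $(q,z)\in\mathcal O$ and $\rho<\bar\rho$, the closed loop satisfies
\begin{gather}
\dot s=-\kappa(1+\|s\|^2)s+d,\label{eq:sdot}\\
D^+\rho\le-\lambda\rho+\|s\|\le\|\omega\| .\label{eq:rhodot}
\end{gather}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:chain} gives $\omega=\sum_{j=1}^NB_j^TJ(a_j)\dot a_j$. By \eqref{eq:J}, we also have
\[
\sum_{j=1}^NB_j^TJ(a_j)f_j=-\lambda b+s=\omega .
\]
Together with \eqref{eq:adot}, this shows that $\dot a_N=f_N$. The sum in \eqref{eq:u} is therefore $\dot b$, and \eqref{eq:sdot} follows.

Since $a_j^TJ(a_j)^{-1}=a_j^T$, for $a_j\ne0$ we obtain
\[
\frac{d}{dt}\|a_j\|=-\lambda\|a_j\|+\frac{a_j^TB_js}{N\|a_j\|}\le-\lambda\|a_j\|+\frac{\|s\|}{N}.
\]
The same bound holds for $D^+\|a_j\|$ at $a_j=0$, because $J(0)=I$. Applying it to the longest links proves the first inequality in \eqref{eq:rhodot}. The second follows from $\|s\|\le\|\omega\|+\lambda\rho$.
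\end{proof}

Thus $\rho$ grows no faster than the body turns, regardless of the strength or the duration of the disturbance.

\begin{theorem}\label{thm:track}
Let $(q(0),z(0))\in\mathcal O$, and let $\omega(0)$ be arbitrary. Consider an upset with release time $T$ and size $\ell$ such that
\begin{equation}\label{eq:budget}
\rho(0)+\ell+\frac{\pi}{2\kappa}<\bar\rho .
\end{equation}
Then the controller recovers, and for all $t\ge T$,
\begin{equation}\label{eq:exp}
\max\Big\{\theta(t),\frac{\|\omega(t)\|}{\lambda}\Big\}\le V(t)\le V(T)e^{-\lambda(t-T)},
\end{equation}
where $V=\rho+\|s\|/\lambda\le2\rho+\|\omega\|/\lambda$.
\end{theorem}

\begin{proof}
The set $\{\rho\le\bar\rho\}$ is compact in $\mathcal O$, so Lemma~\ref{lem:rho} applies until $\rho$ first reaches $\bar\rho$. On $[0,T]$, it gives $\rho(t)\le\rho(0)+\ell$. After release, \eqref{eq:sdot} yields $\frac{d}{dt}\arctan\|s\|=-\kappa\|s\|$. Hence
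\[
\rho(t)\le\rho(T)+\int_T^t\|s\|\,dt'\le\rho(T)+\frac{\pi}{2\kappa}.
\]
By \eqref{eq:budget}, $\rho$ never reaches $\bar\rho$. As $\|s\|$ does not increase after release, the solution exists for all time. For $t\ge T$, the condition $\kappa\ge2\lambda$ gives
\[
D^+V\le-\lambda\rho+\|s\|-\frac\kappa\lambda\|s\|\le-\lambda V .
\]
With \eqref{eq:rho} and $\|\omega\|\le\|s\|+\lambda\rho$, this proves \eqref{eq:exp}. The argument after release uses only the open condition $\rho(T)+\pi/(2\kappa)<\bar\rho$. So \eqref{eq:exp} holds on a neighborhood of the release state, on which $V$ is bounded. This implies recovery.
\end{proof}

For an arbitrary initial attitude, write $Q(0)=\exp(\theta_0\hat v)$ with $\theta_0\in[0,\pi]$ and $\|v\|=1$. In the spirit of~\cite{LCE}, set $q(0)=\Exp(\theta_0v)$ and $a_j(0)=\theta_0v/N$, so that $\rho(0)=\theta_0$. If $\bar\rho>\pi+\pi/(2\kappa)$, the undisturbed errors converge exponentially from all of $\SO\times\Re^3$ with fixed gains. Moreover, since $\rho$ decays to zero, the margin in \eqref{eq:budget} is restored after each upset.

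Combining the construction with the lower bounds gives the main result.

\begin{theorem}\label{thm:main}
Let $L\ge0$ and $m=\lfloor L/2\pi\rfloor$. For controllers \eqref{eq:ctrl} satisfying Assumption~\ref{as:wp},
\begin{gather*}
k_S(L)=3m,\qquad 2m\le k(L)\le3m,\\
\min\{3m,2m+2\}\le k_E(L)\le3m .
\end{gather*}
The order $3m$ is attained by a smooth symmetric controller with $Z=\Re^{3m}$ and any prescribed exponential rate $\lambda$. No controller of finite order recovers from every upset.
\end{theorem}

\begin{proof}
The lower bounds are trivial for $m=0$. Otherwise they follow from Theorems~\ref{thm:gen} and~\ref{thm:sym}, since each $d_x$ has size at most $2\pi m\le L$. For the upper bounds, choose $\bar\rho$ with $L<\bar\rho<2\pi(m+1)$, and then $\kappa\ge2\lambda$ with $L+\pi/(2\kappa)<\bar\rho$. Theorem~\ref{thm:track} applies with $\rho(0)=0$.
\end{proof}

Access to the quaternion accounts for at most one state.

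\begin{corollary}
Let $m=\lfloor L/2\pi\rfloor\ge1$. Among symmetric controllers that read only $(Q,\omega)$, the least order for recovery from all upsets of size at most $L$ is $3m$ or $3m+1$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:sym}. For the upper bound, append a scalar $\sigma$ with $\dot\sigma=-\lambda\sigma$ and $\sigma(0)=0$, and set
\[
y=\Big(q_0+\sigma,\;q_v+\frac{a_1}{4\pi},\;a_2,\dots,a_m\Big)\in\Re^{3m+1}.
\]
On $\mathcal O\times(-\frac12,\frac12)$, the first four entries of $y$ have a positive inner product with $q$. They therefore select $q$ from the two lifts of $Q$, and $(q,z,\sigma)\mapsto(Q,y)$ is an equivariant diffeomorphism onto an open set. Write the controller in these coordinates. Cut off its right sides by an invariant function that has compact support in this set and equals $1$ where $\rho\le\bar\rho$ and $|\sigma|\le\frac14$. The solutions used in Theorem~\ref{thm:track} are unchanged.
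\end{proof}

\subsection{Infinite-Order Tracking Strategy}

In the limit of many links the chain becomes a curve, and \eqref{eq:chain} becomes the parallel transport map studied in~\cite{TerTho}. Let the state be a continuous function $a:[0,1]\to\Re^3$. Define $G(r)\in\SO$ by $\partial_rG=G\hat a(r)$ and $G(0)=I$, and put
\[
B(r)=G(r)^TG(1),\quad b=\int_0^1B^Ta\,dr,\quad s=\omega+\lambda b .
\]
With $\kappa\ge2\lambda>0$, the controller is
\begin{equation}\label{eq:inf}
\dot a(r)=-\lambda a(r)+B(r)s,\qquad u=-\lambda\,Db(a)\dot a-\kappa s .
\end{equation}
It is initialized with the constant function $\theta_0v$.

\begin{theorem}
For every initial attitude and angular velocity and every piecewise continuous $d$, the closed loop with \eqref{eq:inf} has a solution for all $t\ge0$. The function $V=\|a\|_\infty+\|s\|/\lambda$ bounds both $\theta$ and $\|\omega\|/\lambda$, and
\[
V(t)\le e^{-\lambda t}V(0)+\frac1\lambda\int_0^te^{-\lambda(t-t')}\|d(t')\|\,dt' .
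\]
\end{theorem}

\begin{proof}
The maps $a\mapsto B$ and $a\mapsto b$ are smooth and Lipschitz on bounded sets for the supremum norm. In the variables $(a,s)$, the closed loop consists of the first equation of \eqref{eq:inf} and $\dot s=-\kappa s+d$. Since $B(r)$ is orthogonal, $D^+\|a\|_\infty\le-\lambda\|a\|_\infty+\|s\|$. Thus $D^+V\le-\lambda V+\|d\|/\lambda$, which gives global existence and the estimate.

By variation of constants, the body angular velocity of $G(1)$ is $\int_0^1B^T\dot a\,dr=-\lambda b+s=\omega$. As $G(1)=Q$ initially, this equality persists. Hence \eqref{eq:rho} holds with $\rho=\|a\|_\infty$, and $V$ bounds $\theta$ and $\|\omega\|/\lambda$.
\end{proof}

This idealized controller uses the attitude only for initialization. Its purpose is to show that continuity alone does not prevent recovery from all upsets.

\section{Other Configuration Manifolds}\label{sec:M}

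Let $M$ be a closed connected Riemannian manifold of dimension $n\ge1$, with injectivity radius $r_0$. Consider the fully actuated system $\nabla_t\dot p=u+d$, starting at rest at the target $p^*$. The controller reads the velocity and the continuous lift of $p$ to the universal cover $\tilde M$, starting at a point $\tilde p^*$ above $p^*$. The size of an upset is $\int_0^T\|\dot p\|\,dt$, and in Definition~\ref{def:rec} the condition $\theta<\pi$ becomes $\operatorname{dist}(p,p^*)<r_0$. Let $k_M(L)$ be the least order under Assumption~\ref{as:wp}.

We use three published results, in which $\mathcal L$ denotes the space of loops in $\tilde M$ based at $\tilde p^*$.
\begin{itemize}
\item[(S)] If $n'\ge2$ is the top degree in which $\tilde M$ has nonzero homology over a field, then for each $i\ge0$ there is $j$ with $i<j<i+n'$ and $H_j(\mathcal L)\neq0$ over that field~\cite{Ser}.
\item[(G)] If $\tilde M$ is compact, there is $C>0$ such that every class in $H_j(\mathcal L)$ is carried by loops of length at most $Cj$~\cite{Gro}.
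\item[(E)] A product of two contractible open manifolds of positive dimension is diffeomorphic to a Euclidean space, provided its dimension is at least five~\cite{Sta}.
\end{itemize}
The use of (S) to exclude finite-dimensional controllers follows~\cite{BelKo}.

\begin{theorem}\label{thm:M}
For every $M$ and $L$, we have $k_M(L)\le n\lfloor L/r_0\rfloor$. Furthermore:
\begin{itemize}
\item[(i)] If $\tilde M$ is contractible, then $k_M(L)\le4$ for all $L$.
\item[(ii)] Otherwise, $k_M(L)\to\infty$ as $L\to\infty$.
\item[(iii)] If $\pi_1(M)$ is finite, then $k_M(L)\ge L/C-n$, with $C$ as in \textup{(G)}.
\end{itemize}
\end{theorem}

\begin{proof}
For the upper bound, let $N=\lfloor L/r_0\rfloor+1$. Take a chain $p_0,\dots,p_N$ in $\tilde M$ with links shorter than $r_0$. Here $p_0=\tilde p^*$, the point $p_N$ is the lifted position, and the other points are the controller state, initially at $\tilde p^*$. Let $a_j=-\exp_{p_j}^{-1}(p_{j-1})$, and let $B_j$ be parallel transport from $p_N$ to $p_j$ along the chain. Define $b$, $s$, and $\rho$ as in Section~\ref{sec:ATC}, with $\omega=\dot p_N$, and set
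\begin{gather*}
\dot p_j=B_j\Big(\frac jNs-\lambda\sum_{i=1}^jB_i^Ta_i\Big),\\
u=-\lambda\nabla_tb-\kappa(1+\|s\|^2)s .
\end{gather*}
The first formula holds identically for $j=0$ and $j=N$. The first variation of length gives $D^+\|a_j\|\le-\lambda\|a_j\|+\|s\|/N$, so Lemma~\ref{lem:rho} holds with the covariant derivative of $s$. The cutoff and the proof of Theorem~\ref{thm:track} then apply with $L+\pi/(2\kappa)<\bar\rho<Nr_0$.

For (i), use (E) to choose a diffeomorphism $\Phi:\tilde M\times\Re^4\to\Re^{n+4}$ with $\Phi(\tilde p^*,0)=0$. The function $\Psi=\|\Phi\|^2$ is proper, and its only critical point is its minimum. Set
\[
u=-\operatorname{grad}_p\Psi-\dot p,\qquad \dot z=-\frac{\operatorname{grad}_z\Psi}{1+\|\operatorname{grad}_z\Psi\|^2}.
\]
As $\dot z$ is bounded, Assumption~\ref{as:wp} holds. LaSalle's principle applied to $\Psi+\frac12\|\dot p\|^2$ shows that the equilibrium is globally asymptotically stable on $T\tilde M\times\Re^4$. The controller thus recovers from every upset.

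For the lower bounds, suppose that a controller of order $k$ recovers from all upsets of size at most $L$. Let $y\mapsto\gamma_y$ be a map from a finite complex $Y$ to loops in $\mathcal L$ of length at most $L$. We claim that it is zero on homology in all degrees above $k$.

Replace the loops by broken geodesics on a fixed fine subdivision, traversed with all derivatives vanishing at the break points. This preserves the homotopy class and does not increase lengths. Let $\nu:[0,1]\to[0,1]$ be smooth, increasing, onto, and flat at both ends. The motions $t\mapsto\gamma_y(\mu\nu(t))$, for $(y,\mu)\in Y\times[0,1]$, are produced by upsets of size at most $L$, and they all coincide when $\mu=0$.

As in Lemma~\ref{lem:T1}, at some common time $T_1$ all the resulting solutions lie over the open ball of radius $r_0$ about $p^*$. By connectedness they lie in one lift of that ball, which we contract to its center. Define $\zeta:Y\to U\subset Z$ and $\psi$ as in the proof of Theorem~\ref{thm:gen}, using $\mu=1$ and this lifted ball. Varying $\mu$ shows that the map sending $y$ to the concatenation of $\gamma_y$ and $\psi(\zeta(y))$ is null-homotopic. Hence $y\mapsto\gamma_y$ is homotopic to a fixed path followed by the reverse of $\psi(\zeta(y))$. It thus factors up to homotopy through the $k$-manifold $U$, which proves the claim.

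If $\tilde M$ is not contractible, the Hurewicz and Whitehead theorems show that it has nonzero homology in some degree at least two, over some field. By (S), $\mathcal L$ has nonzero classes in arbitrarily high degrees. Each is carried by a finite complex of broken geodesics, whose lengths are bounded. The claim gives (ii).

If $\pi_1(M)$ is finite, then $\tilde M$ is closed and orientable, and $n\ge2$. By (S), there is $j\ge0$ with $L/C-n<j\le L/C$ and $H_j(\mathcal L)\ne0$. The claim and (G) give $k\ge j$, which proves (iii).
\end{proof}

\section{Examples}

\subsection{Attitude Controls}

Theorem~\ref{thm:main} determines the best possible performance of every order up to seven with $Z=\Re^k$, without any symmetry assumption. The supremum of the sizes $L$ for which recovery can be guaranteed is as follows, and it is not attained.
\begin{center}
\begin{tabular}{c|ccc}
order $k$ & $0,1,2$ & $3,4,5$ & $6,7$\\\hline
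supremum of $L$ & $2\pi$ & $4\pi$ & $6\pi$
\end{tabular}
\end{center}
For instance, one auxiliary vector, whether an integrator or a shifted reference, cannot protect against two full turns for any tuning.

For ten turns, take $m=10$, $\bar\rho=21.5\pi$, $\lambda=1$, and $\kappa=2$. Then \eqref{eq:budget} holds for every initial attitude and every $\ell\le20\pi$. This controller has $30$ states. No symmetric controller achieves this with fewer, and no controller with a Euclidean state achieves it with fewer than $22$.

\subsection{Pointing Controls and Revolute Joints}

By Theorem~\ref{thm:M}, the order also grows linearly in $L$ for a pointing direction on $\Sph^2$, and for $\operatorname{SO}(n)$ with $n\ge3$. In contrast, the configuration space of a fully actuated serial arm with revolute joints is a torus, and a fixed order suffices for all upsets.

\section{Conclusions}

One decision at the initial time removes the obstruction to global attitude tracking, but recovery from later disturbances without switching requires memory. Under Assumption~\ref{as:wp}, and with a continuous quaternion available, a symmetric controller needs exactly three states for each full turn, and any controller needs at least two. A chain of shifted references attains three with exponential convergence.

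It remains open whether a controller without symmetry can use fewer than three states per turn. For Euclidean states, the first undecided case is whether eight suffice for $L=6\pi$.

\end{document}
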